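# LOWER BOUNDS AND EXTREMAL OPERATORS FOR ELLIPTIC LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet Galerkin estimators of Cohen, Hoffmann, and Reiß are built for self-adjoint operators with $\langle Kf,f\rangle\sim\|f\|^2_{H^{-t/2}}$, observed in white noise in dimension $d$. We study how far their rate can be improved within this class of operators. On their critical Besov balls the rate, logarithm included, is a lower bound for every operator of the class if and only if $t\le d$. For $t>d$ we construct an operator for which the logarithm disappears, and for which the wavelet-vaguelette rates on all sparser balls are beaten by a power of the noise level. On balls of $B^s_{p,p}$ with $1\le p\le2$ and $s>d/p-d/2$, we determine the best exponent that any operator of the class can have. We also determine the best exponent compatible with adaptation to Sobolev smoothness, which can be strictly smaller.

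**Key words.** statistical inverse problems, ellipticity, Galerkin projection, Besov spaces, minimax lower bounds, restricted isometries

**AMS subject classifications.** 65J20, 62G05, 62C20

## 1. Introduction

**1.1. Statistical setting.** Let $K$ be a known compact operator on $L^2(\Omega)$, where $\Omega$ is a bounded domain or a torus of dimension $d$. The data are
$$g_\varepsilon=Kf+\varepsilon\dot W,\tag{1.1}$$
with $\dot W$ a Gaussian white noise. The unknown lies in $B=\{f:\|f\|_{B^s_{p,p}}\le M\}$. Throughout the paper,
$$0<p\le2,\qquad \gamma:=\frac1p-\frac12,\qquad \sigma:=s-d\gamma>0,\qquad L:=|\log\varepsilon|.$$
Writing $\|\cdot\|$ for the $L^2$ norm, we study the minimax risk
$$R_\varepsilon(K,B):=\inf_{f_\varepsilon}\sup_{f\in B}E\|f_\varepsilon-f\|^2,\qquad\varepsilon\to0.$$
We call $K$ *elliptic* of order $t>0$ if it is self-adjoint and
$$\langle Kf,f\rangle\sim\|f\|_{H^{-t/2}}^2.\tag{1.2}$$

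**1.2. Wavelet-vaguelette and Galerkin rates.** Put $r(s):=2s/(2s+2t+d)$. For an operator with a wavelet-vaguelette decomposition of order $t$, the classical rates are
$$\varepsilon^{2r(s)}\quad\text{if }\sigma>2t\gamma,\qquad\qquad(\varepsilon\sqrt L)^{2\sigma/(\sigma+t)}\quad\text{if }\sigma\le2t\gamma;\tag{1.3}$$
see Donoho [9] and, for sharp adaptive results, Johnstone and Paul [13]. The regions $\sigma>2t\gamma$ and $\sigma<2t\gamma$ are called dense and sparse. They meet on the *critical line*
$$\frac1p=\frac12+\frac{s}{2t+d},\tag{1.4}$$
where $\sigma/(\sigma+t)=r(s)$.

Cohen, Hoffmann, and Reiß [7] replace vaguelettes by Galerkin inversion and take (1.2) as their standing assumption. It suffices for the rate $\varepsilon^{2r(s)}$ on Sobolev balls. Their Theorem 3.2 gives the rate $(\varepsilon\sqrt L)^{2r(s)}$ on the line (1.4), provided that $K$ is also an isomorphism from $L^2$ onto $H^t$ and maps $B^s_{p,p}$ onto $B^{s+t}_{p,p}$. Hoffmann and Reiß [11] obtain the upper bounds (1.3) for $p\ge1$ and elliptic operators that are continuous from $L^2$ to $H^t$.

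The lower bounds known to us require more than (1.2). They use a wavelet-vaguelette decomposition [9], [13], a link condition such as $\|Kf\|\lesssim\|f\|_{H^{-t}}$ [6], or Besov mapping properties [12]. Since squaring does not preserve the order of positive operators, the link condition does not follow from (1.2). These results therefore leave open whether an elliptic operator can allow faster rates than (1.3).

**1.3. Sparse regression.** A finite-dimensional relative of this question was answered by Candès and Davenport [3]: the Frobenius norm of a design matrix limits the accuracy of sparse estimation, and random designs nearly reach this limit. We use their principle on each pair of wavelet levels. Compressed sensing has also been applied to subsampled ill-posed problems; see [1].

We borrow several other tools. These are the block decomposition of Candès, Romberg, and Tao [4], the restricted isometry property of a random matrix augmented by the identity [14], and residual constraints in the manner of the Dantzig selector [5]. Reducing estimation to optimal recovery is an idea from [10]. Obstructing adaptation by two hypotheses from different classes is familiar for linear functionals [2].

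**1.4. Our results: A transition at $t=d$.** Under (1.2), a typical wavelet of level $j+m$ may leave on level $j$ an image of size $2^{-jt}2^{-m(t+d)/2}$. Its image on its own level has size $2^{-jt}2^{-mt}$. When $t>d$, fine details can thus be more visible on coarse scales. There, however, they can be confused with the coarse part of $f$. The balance between these effects leads to the following results.

1. If $t\le d$, no elliptic operator improves the exponents in (1.3), and none improves the rate of [7] on the critical line, even by a logarithmic factor.

2. If $t>d$, there is an elliptic operator whose risk on the critical line is of order $\varepsilon^{2r(s)}$, and which beats (1.3) by a power of $\varepsilon$ everywhere in the sparse region. Its quadratic form can be arbitrarily close to that of any prescribed operator covered by [7, Theorem 3.2].

3. If $t>d$ and $p\ge1$, the risk of this operator is $\varepsilon^{2r_*}$ up to logarithmic factors, where
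$$r_*=\min\Big\{\frac{2s}{2s+2t+d},\ \frac{\sigma\,(2s+t+d)}{(s+t)(2\sigma+t+d)}\Big\}.\tag{1.5}$$
Every elliptic operator has risk $\gtrsim\varepsilon^{2r_*}$.

4. If $t>d$, $p\ge1$, and $r_*<r(s)$, estimators that adapt to Sobolev smoothness cannot reach $r_*$. We determine their best exponent, which lies strictly between $\sigma/(\sigma+t)$ and $r_*$.

For $t>d$ we also find the sharp Sobolev mapping property that restores the lower bounds of item 1. It is continuity from $H^{-d/2}$ to $H^{t-d/2}$. The hypotheses of [7, Theorem 3.2] imply it, so our example does not contradict that theorem. For $t>d$ and $p<1$, the best exponent in the sparse region is not determined in general.

Section 2 defines the operator classes. Section 3 proves the lower bounds, section 4 constructs the extremal operator, and section 5 treats adaptation. Section 6 works out one case explicitly. Appendix A gives the sharp exponent under deterministic noise, including $p<1$, and Appendix B contains the random matrix estimates.

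## 2. Classes of operators

Fix a real orthonormal wavelet basis $(\psi_\lambda)$ whose level $\nabla_j=\{|\lambda|=j\}$, $j\ge0$, has $N_j\sim2^{jd}$ elements. We identify functions with their coefficient sequences. Let $Q_j$ be the projector onto level $j$, let $P_j=\sum_{l<j}Q_l$, and let $V_j$ be the range of $P_j$. We use the norms
$$\|f\|_{H^u}^2=\sum_j2^{2uj}\|Q_jf\|^2,\qquad\|f\|_{B^s_{p,p}}^p=\sum_j2^{j\sigma p}\|Q_jf\|_{\ell^p}^p,\qquad\|f\|_{B^s_{p,\infty}}=\sup_j2^{j\sigma}\|Q_jf\|_{\ell^p}.$$
They are equivalent to the usual (quasi-)norms, with appropriate boundary conditions, within the regularity range of the basis. For periodic Meyer wavelets this covers all indices. Hölder's inequality gives
$$\|v\|_{B^s_{p,p}}\lesssim2^{js}\|v\|,\qquad v\in V_j.\tag{2.1}$$
Constants in $\lesssim$ and $\sim$ may depend on the operator, the basis, and fixed parameters such as $s,p,M$. They never depend on $\varepsilon$ or on the levels, and $\varepsilon$ is always taken small enough.

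By the Cauchy–Schwarz inequality for the form of $K$, every elliptic operator satisfies
$$\|Kf\|_{H^{t/2}}\lesssim\|f\|_{H^{-t/2}}.\tag{2.2}$$
For $t/2\le b\le t$, let $\mathcal K_b$ be the class of elliptic operators of order $t$ such that
$$\|Kf\|_{H^b}\lesssim\|f\|_{H^{b-t}}.\tag{2.3}$$
Thus $\mathcal K_{t/2}$ consists of all elliptic operators, and $\mathcal K_t$ is the class used in [11]. By interpolation, $\mathcal K_b$ decreases with $b$. Each class contains the diagonal operator $D\psi_\lambda=2^{-t|\lambda|}\psi_\lambda$, whose rates are (1.3).

We set
$$a:=b+\frac d2,\qquad\qquad\rho(s,\sigma):=\frac{\sigma\,(s+a)}{(\sigma+a)(s+t)}.\tag{2.4}$$
For $b=t/2$, this is the second term in (1.5), and $a<t$ means $t>d$. Whenever $a<t$, the function $\rho$ is strictly increasing in each variable. Note also that $\rho(\sigma,\sigma)=\sigma/(\sigma+t)$.

## 3. Lower bounds for every elliptic operator

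We use the lemmas of Le Cam, Assouad, and Fano [15, Chapter 2]. In model (1.1), the Kullback divergence between $f$ and $f'$ is $\|K(f-f')\|^2/(2\varepsilon^2)$.

**3.1. Preliminaries: The dense rate and average column norms.** The dense lower bound requires nothing beyond (1.2).

**Proposition 3.1.** *Every elliptic operator satisfies $R_\varepsilon(K,B)\gtrsim\varepsilon^{2r(s)}$.*

*Proof.* Choose $j$ with $2^{-j(s+t+d/2)}\sim\varepsilon$. The space $Z=\{h\in V_{j+1}:P_jKh=0\}$ has dimension at least $N_j$. For $h\in Z$, (2.2) and (1.2) give
$$\|Kh\|^2\le2^{-jt}\|Kh\|_{H^{t/2}}^2\lesssim2^{-jt}\langle Kh,h\rangle,$$
so $\|Kh\|\lesssim2^{-jt}\|h\|$. Take orthonormal $e_1,\dots,e_{N_j}\in Z$. By (2.1), the functions $c\varepsilon2^{jt}\sum_i\pm e_i$ lie in $B$ if $c$ is small. Changing one sign produces a bounded divergence. Assouad's lemma yields $R_\varepsilon\gtrsim\varepsilon^22^{2jt}N_j\sim\varepsilon^{2r(s)}$. □

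For sparse alternatives, define
$$A_{l,J}^2:=\frac1{N_J}\sum_{|\lambda|=J}\|Q_lK\psi_\lambda\|^2,\qquad A_J^2:=\sum_lA_{l,J}^2.$$
If $K\in\mathcal K_b$, self-adjointness and (2.3) give, for every $l$,
$$\sum_J2^{2aJ}A_{l,J}^2\sim\sum_{|\mu|=l}\|K\psi_\mu\|_{H^b}^2\lesssim2^{2(a-t)l}.\tag{3.1}$$
The next lemma is a variant of the Frobenius norm bound of [3].

**Lemma 3.2.** *Let $k\ge1$ be an integer such that $n:=\lfloor N_J/(2k)\rfloor\ge16$. If $\beta>0$ satisfies*
$$\beta^2A_J^2\le\tfrac14\varepsilon^2\log n,\qquad k^{1/p}\beta2^{J\sigma}\le M,$$
*then $R_\varepsilon(K,B)\ge k\beta^2/4$.*

*Proof.* At least half of the indices of level $J$ satisfy $\|K\psi_\lambda\|^2\le2A_J^2$. Form $k$ disjoint groups of $n$ such indices. Draw $\lambda_i$ uniformly from group $i$, independently, and put $f=\beta\sum_i\psi_{\lambda_i}\in B$.

Given the other indices, the mutual information between $\lambda_i$ and the data is at most $\beta^2A_J^2/\varepsilon^2\le\frac14\log n$. By Fano's inequality, any guess of $\lambda_i$ fails with probability at least $1/2$. Guess the index whose $\beta\psi_\lambda$ is nearest to the restriction of $f_\varepsilon$ to group $i$. A failure then forces a squared error of at least $\beta^2/2$ on this group. Summing over the groups proves the claim. □

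**3.2. The case $a\ge t$.** Here (3.1) controls $A_J$ on average over the levels. This is enough on the critical line, where many levels are equally difficult.

**Theorem 3.3.** *Let $K\in\mathcal K_b$ with $b\ge t-d/2$. When $t\le d$, this covers every elliptic operator. Then*
$$R_\varepsilon(K,B)\gtrsim\varepsilon^{2r(s)}+\varepsilon^{2\sigma/(\sigma+t)}.$$
*On the critical line,*
$$R_\varepsilon(K,B)\gtrsim\big(\varepsilon\sqrt{|\log\varepsilon|}\big)^{4s/(2s+2t+d)}.\tag{3.2}$$

*Proof.* Since $a\ge t$, we have $2^{2tJ}\le2^{2aJ}2^{-2(a-t)l}$ for $J>l$. Hence (3.1) gives $\sum_{J>l}2^{2tJ}A_{l,J}^2\lesssim1$ for each $l$. By (2.2), we also have $\sum_{l\ge J}A_{l,J}^2\lesssim2^{-2tJ}$. Together these give
$$\sum_{J\le J_1}2^{2tJ}A_J^2\lesssim J_1,\qquad J_1\ge1.\tag{3.3}$$
In particular $A_J^2\lesssim J2^{-2tJ}$. Apply Lemma 3.2 with $2^{-J(\sigma+t)}\sim\varepsilon$, $k=1$, and $\beta=c2^{-J\sigma}$ for small $c$. With Proposition 3.1, this proves the first assertion.

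On the critical line, $\sigma+t=2t/p$ and $2-p=2r(s)$. Put $\tau=\varepsilon\sqrt L$, and let $J_1$ be the largest integer with $2^{2tJ_1}\le\tau^{-p}$. By (3.3), there is a level $J$ with
$$\frac{2t}{2t+d/2}\,J_1\le J\le J_1,\qquad A_J\lesssim2^{-tJ}.$$
Set $k=\lfloor\tau^{-p}2^{-2tJ}\rfloor$ and $\beta=c\tau2^{tJ}$. Then $1\le k\lesssim2^{Jd/2}$, so $\log n\sim L$. Moreover, $\beta^2A_J^2\lesssim c^2\varepsilon^2L$ and $k^{1/p}\beta2^{J\sigma}\le c$. For small $c$, Lemma 3.2 gives $R_\varepsilon\gtrsim k\beta^2\sim\tau^{2-p}$. □

*Remark.* The theorem applies to $K=(1-\operatorname{div}\mathsf A\nabla)^{-1}$ on a torus of dimension $d\ge2$, for any bounded, measurable, symmetric, and uniformly positive matrix field $\mathsf A$. Such operators need not map $L^2$ into $H^2$.

**3.3. The case $a<t$.** A fine wavelet may now be easy to distinguish from zero. We compare it instead with its Galerkin projection onto a coarse space.

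**Lemma 3.4.** *Let $K\in\mathcal K_b$ with $a<t$, and fix $u\ge\sigma$. For small $\varepsilon$, there are a level $j$, a function $f_0=2^{-|\lambda|\sigma}\psi_\lambda$, and a function $f_1\in V_j$ such that*
$$\|f_1\|\lesssim2^{-ju},\qquad\|K(f_0-f_1)\|\lesssim\varepsilon,\qquad\|f_0-f_1\|\gtrsim\varepsilon^{\rho(u,\sigma)}.$$

*Proof.* Choose $j$ with $2^{-j(u+t)}\sim\varepsilon$, and put
$$J=\Big\lceil j\,\frac{u+a}{\sigma+a}\Big\rceil,\qquad m=J-j\ge0.$$
By (3.1), $A_{l,J}^2\lesssim2^{-2aJ}2^{2(a-t)l}$. Since $t/2<a<t$, summing two geometric series gives
$$2^{jt}\sum_{l<j}2^{lt}A_{l,J}^2+2^{2jt}\sum_{l\ge j}A_{l,J}^2\lesssim2^{-2am}.$$
The left side is an average over $\nabla_J$. Some $\lambda\in\nabla_J$ therefore satisfies both
$$\|P_jK\psi_\lambda\|_{H^{t/2}}\lesssim2^{-am-jt/2},\qquad\|(I-P_j)K\psi_\lambda\|\lesssim2^{-am-jt}.\tag{3.4}$$

Let $v\in V_j$ solve $P_jKv=P_jK\psi_\lambda$. By ellipticity,
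$$\|v\|^2_{H^{-t/2}}\lesssim\langle P_jK\psi_\lambda,v\rangle\lesssim2^{-am-jt/2}\|v\|_{H^{-t/2}}.$$
It follows that $\|v\|\lesssim2^{-am}$ and, by (2.2), that
$$\|(I-P_j)Kv\|\le2^{-jt/2}\|Kv\|_{H^{t/2}}\lesssim2^{-am-jt}.$$
Since $P_jK(\psi_\lambda-v)=0$, this and (3.4) give $\|K(\psi_\lambda-v)\|\lesssim2^{-am-jt}$.

Take $f_1=2^{-J\sigma}v$. The first two assertions follow from $2^{-J\sigma-am}\le2^{-ju}$. Finally, $v\perp\psi_\lambda$, so $\|f_0-f_1\|\ge2^{-J\sigma}\sim\varepsilon^{\rho(u,\sigma)}$. □

**Theorem 3.5.** *If $t/2\le b<t-d/2$, every $K\in\mathcal K_b$ satisfies*
$$R_\varepsilon(K,B)\gtrsim\varepsilon^{2r(s)}+\varepsilon^{2\rho(s,\sigma)}.$$

*Proof.* Apply Lemma 3.4 with $u=s$. By (2.1), $cf_0$ and $cf_1$ lie in $B$ for small $c$. Their divergence is bounded, so Le Cam's lemma gives the second term. The first is Proposition 3.1. □

## 4. An extremal operator

We now show that one operator, independent of $s$, $p$, $M$, and $\varepsilon$, attains the exponent of Theorem 3.5 for all $p\ge1$.

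**Theorem 4.1.** *Let $t/2\le b<t-d/2$ and $\eta>0$. Let $K_0$ be an elliptic operator which is an isomorphism from $L^2$ onto $H^t$. There exists $K\in\mathcal K_b$ with*
$$|\langle(K-K_0)f,f\rangle|\le\eta\langle K_0f,f\rangle,\qquad f\in L^2,\tag{4.1}$$
*such that the following hold for all balls $B$, with $\rho=\rho(s,\sigma)$.*

(i) *On the critical line, $R_\varepsilon(K,B)\sim\varepsilon^{2r(s)}$. This rate is attained by an estimator that depends on $M$ but not on $s$.*

(ii) *Let $p\ge1$. If $\rho>r(s)$, then $R_\varepsilon(K,B)\sim\varepsilon^{2r(s)}$. If $\rho\le r(s)$, then*
$$\varepsilon^{2\rho}\lesssim R_\varepsilon(K,B)\lesssim L^{12}\varepsilon^{2\rho}.$$

(iii) *In the sparse region, including $p<1$, we have $R_\varepsilon(K,B)\lesssim\varepsilon^{2r'}$ for some $r'>\sigma/(\sigma+t)$. The same bound holds for every $r'<\frac{s+t}{s+t+d/2}\,\rho$.*

The lower bounds come from Theorem 3.5. The rest of this section proves the upper bounds.

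**4.1. Construction.** In each level $\nabla_j$, choose disjoint subsets $\Gamma_{j,m}$, $m\ge1$, of cardinality $n_{j,m}=\lfloor N_j/(2m^2)\rfloor$. Empty subsets are ignored, and the others satisfy $n_{j,m}\sim N_j/m^2$. The block $\Gamma_{j,m}$ will carry a compressed copy of level $j+m$.

For an integer $1\le k\le n_{j,m}$, put
$$\ell:=\log\frac{e(n_{j,m}+N_{j+m})}{k},\qquad\delta:=28\sqrt{k\ell/n_{j,m}}.$$
We call $(j,m,k)$ *admissible* if $\delta\le1/2$. Since $k\ell$ increases with $k$,
$$k\ell\ge k,\qquad k\ell\ge\log(eN_{j+m})\gtrsim j+m.\tag{4.2}$$

Let $\|w\|_{[k]}$ be the largest Euclidean norm of a subvector of $w$ with at most $k$ entries. Lemma B.1 provides $n_{j,m}\times N_{j+m}$ matrices $\Phi_{j,m}$, with $\|\Phi_{j,m}\|\lesssim m2^{md/2}$, such that $\Psi_{j,m}=[\,I\ \ \Phi_{j,m}\,]$ satisfies
$$\|\Psi_{j,m}^*z\|_{[k]}\le2\|z\|,\tag{4.3}$$
$$\|w\|_{[k]}\le2\|\Psi_{j,m}^*\Psi_{j,m}w\|_{[k]}+2\delta k^{1/2-1/q}\|w\|_{\ell^q}.\tag{4.4}$$
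These hold for all admissible triples, all vectors $z,w$, and all $0<q\le1$.

Define $S$ by
$$(Sf)|_{\Gamma_{j,m}}=m^{-3}2^{-am}\,\Phi_{j,m}Q_{j+m}f,$$
with all other coefficients of $Sf$ equal to zero. The part of $S$ that lowers levels by $m$ has norm at most $Cm^{-2}2^{-m(b+u)}$ on $H^u$. Hence $\|S\|_{H^u\to H^u}\le C_1$ for all $u\ge-b$. For $0<\kappa\le1/(2C_1)$, set
$$T:=I+\kappa S,\qquad\qquad K:=T^*K_0T.\tag{4.5}$$

The operator $T$ is an isomorphism of $H^u$ for every $u\ge-b$. Taking $u=-t/2$ shows that $K$ is elliptic. Since $\langle K_0Sf,Sf\rangle\lesssim\langle K_0f,f\rangle$, property (4.1) holds for small $\kappa$, which we now fix. Finally, $T$ is bounded on $H^{b-t}$, the operator $K_0$ lies in $\mathcal K_t\subset\mathcal K_b$, and $T^*$ is bounded on $H^b$ by duality. Thus $K\in\mathcal K_b$.

**4.2. The estimator.** The operator $G:=T^{-1}K_0^{-1}D$ is bounded on $L^2$, and $G^*K=DT$. The statistics $Y_\lambda=\langle g_\varepsilon,G\psi_\lambda\rangle$ therefore satisfy
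$$Y=DTf+\varepsilon\zeta,$$
where $\zeta$ is a centered Gaussian sequence with covariance at most $\|G\|^2I$. We measure residuals by
$$\|z\|_*:=\max\Big\{\sup_j\frac{\|Q_jz\|}{\sqrt{N_j+L}},\ \ \sup_{(j,m,k)\text{ admissible}}\frac{\|\Psi_{j,m}^*(z|_{\Gamma_{j,m}})\|_{[k]}}{\sqrt{k\ell+L}}\Big\}.$$
By (4.3), $\|z\|_*\le2\|z\|$. With $C_2=8\|G\|$, we claim that
$$P(\|\zeta\|_*>C_2)\lesssim\varepsilon^4.\tag{4.6}$$

Indeed, a centered Gaussian vector in $\mathbb R^k$ with covariance at most $c^2I$ has norm larger than $c(\sqrt k+x)$ with probability at most $e^{-x^2/2}$. By (4.3), this applies with $c=2\|G\|$ to each subvector of $\Psi_{j,m}^*(\zeta|_{\Gamma_{j,m}})$ with $k$ entries. There are at most $e^{k\ell}$ such subvectors. With $x^2=8(k\ell+L)$, one triple contributes at most $e^{-3k\ell}\varepsilon^4$ to the probability in (4.6). These contributions are summable by (4.2). In the same way, level $j$ contributes at most $e^{-4N_j}\varepsilon^4$. This proves (4.6).

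Define the modulus
$$\omega_{s,p}(\varepsilon):=\sup\{\|h\|:\ \|h\|_{B^s_{p,\infty}}\le1,\ \|DTh\|_*\le\varepsilon\}.$$
A *scale* is a family $(s(u),p(u))_{u>0}$ whose parameters $\sigma(u)>0$ and $\gamma(u)\ge0$ are continuous and nondecreasing. Constant families are allowed.

**Lemma 4.2.** *Given a scale and $M'\ge1$, let $B_u$ be the ball of radius $M'$ in $B^{s(u)}_{p(u),\infty}$. There is an estimator such that*
$$E\|f_\varepsilon-f\|^2\lesssim M'^2\,\omega_{s(u),p(u)}(\varepsilon)^2+\varepsilon^2$$
*for every $u$ and every $f\in B_u$ with $\|f\|\le1/\varepsilon$. The constant may depend on $u$ but not on $M'$.*

*Proof.* The sets $B_u$ are compact in $L^2$ and decrease with $u$. By continuity, $B_u$ is the intersection of the $B_{u'}$ with rational $u'<u$. Consider the closed set
$$\mathcal C=\{v:\ \|v\|\le1/\varepsilon,\ \|Y-DTv\|_*\le C_2\varepsilon\}.$$
Among the sets $\mathcal C\cap B_{u'}$ with $u'$ rational, the nonempty ones are compact and nested. Let $f_\varepsilon$ be a measurable selection from their intersection, for instance its lexicographic minimum. If all of them are empty, put $f_\varepsilon=0$.

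On the event $\|\zeta\|_*\le C_2$ we have $f\in\mathcal C\cap B_u$, and hence $f_\varepsilon\in\mathcal C\cap B_u$. For a suitable constant $C$, the function $(f_\varepsilon-f)/(CM')$ then satisfies both constraints in the definition of $\omega$. Outside this event, $\|f_\varepsilon-f\|\le2/\varepsilon$, and we use (4.6). □

**4.3. A bound for the modulus.** Choose an integer $j_0$ with $2^{-j_0(s+t+d/2)}\sim\varepsilon$. Then $j_0\sim L$ and $2^{-j_0s}\sim\varepsilon^{r(s)}$. We shall recover the roughly $2^{j_0d-yi}$ largest coefficients of level $j_0+i$ from their copy on level $j_0+\lfloor xi\rfloor$.

**Lemma 4.3.** *Fix $0\le x<1$ and $y>0$. Put $\nu=\max\{1/p-1,0\}$, and let $\theta$ be the largest of*
$$\theta_1=(1-x)a+xt-\frac y2,\qquad\theta_2=(1-x)a-xs+\nu(xd+y),\qquad\theta_3=\gamma y-\sigma.$$
*Then, uniformly in $0\le i_1\le j_0d/y$,*
$$\omega_{s,p}(\varepsilon)\lesssim2^{-j_0s}\Big(1+\sum_{1\le i\le i_1}i^52^{\theta i}\Big)+2^{-(j_0+i_1)\sigma}.\tag{4.7}$$
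*In particular, $\omega_{s,p}(\varepsilon)\lesssim\varepsilon^{r(s)}$ if $\theta<0$.*

*Proof.* Let $h$ satisfy the constraints defining $\omega$. Since $\kappa\|S\|\le1/2$, every level $l$ satisfies
$$\|h\|\le2\|P_lTh\|+2\|(I-P_l)h\|.\tag{4.8}$$
Take $l=j_0+i_0$, with a constant $i_0\ge1$ chosen below. The first part of $\|\cdot\|_*$ gives
$$\|P_lTh\|\le\varepsilon\sum_{j<l}2^{jt}\sqrt{N_j+L}\lesssim2^{-j_0s}.$$
Since $\|Q_Jh\|\le2^{-J\sigma}$, the levels $J>j_0+i_1$ contribute the last term of (4.7). It remains to treat $J=j_0+i$ with $i_0\le i\le i_1$.

First let $(j,m,k)$ be any admissible triple, and put
$$J=j+m,\qquad q=\min\{p,1\},\qquad\alpha=\kappa m^{-3}2^{-am},\qquad w=(h|_{\Gamma_{j,m}},\ \alpha Q_Jh).$$
By construction,
$$\Psi_{j,m}w=(Th)|_{\Gamma_{j,m}}=2^{jt}(DTh)|_{\Gamma_{j,m}}.\tag{4.9}$$
Hölder's inequality gives $\|Q_{j'}h\|_{\ell^q}\le N_{j'}^{1/q-1/p}2^{-j'\sigma}$ for every $j'$. Since $0\le1/q-1/p\le1/2$ and $\alpha2^{md/2}\lesssim1$, we obtain
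$$\|w\|_{\ell^q}\lesssim N_j^{1/q-1/p}2^{-j\sigma}\sim N_j^{1/q-1/2}2^{-js}.\tag{4.10}$$
Separating the $k$ largest entries of $Q_Jh$ and applying Stechkin's inequality to the others gives
$$\|Q_Jh\|\le\alpha^{-1}\|w\|_{[k]}+k^{-\gamma}2^{-J\sigma}.\tag{4.11}$$

Suppose now that $j\ge j_0$. Then $L\lesssim k\ell$ by (4.2), so (4.9) gives $\|\Psi_{j,m}^*\Psi_{j,m}w\|_{[k]}\lesssim\varepsilon2^{jt}\sqrt{k\ell}$. Insert this and (4.10) into (4.4), using $\delta\lesssim m\sqrt{k\ell/N_j}$ and $\nu=1/q-1$. With (4.11), we find
$$\|Q_Jh\|\lesssim m^4\sqrt\ell\;2^{am}\Big(\varepsilon2^{jt}\sqrt k+\Big(\frac{N_j}k\Big)^{\nu}2^{-js}\Big)+k^{-\gamma}2^{-J\sigma}.\tag{4.12}$$

For $i_0\le i\le i_1$, choose
$$j=j_0+\lfloor xi\rfloor,\qquad m=i-\lfloor xi\rfloor,\qquad k=\lceil2^{j_0d-yi}\rceil.$$
Then $1\le m\le i$, and $k\sim2^{j_0d-yi}$ because $yi\le j_0d$. Also $N_j/k\sim2^{(xd+y)i}$ and $N_J/k\sim2^{(d+y)i}$. If $i_0$ is large, it follows that $k\le n_{j,m}$, $\ell\lesssim i$, and $\delta^2\lesssim i^32^{-yi}$. The triple is therefore admissible for a suitable $i_0$ independent of $\varepsilon$. Substitution in (4.12) gives
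$$\|Q_{j_0+i}h\|\lesssim2^{-j_0s}\,i^5\,(2^{\theta_1i}+2^{\theta_2i}+2^{\theta_3i}),$$
which proves (4.7).

For $i_1=j_0d/y$, we have
$$2^{-(j_0+i_1)\sigma}=2^{-j_0s}2^{\theta_3i_1}.\tag{4.13}$$
This gives the last assertion. □

*Proof of Theorem 4.1.* (i) Here $\sigma=2t\gamma$ and $s=(2t+d)\gamma$, with $\gamma>0$. For small $\mu>0$, take
$$x=1-\mu,\qquad y=2t-\mu(t-a).$$
Then $\theta_1=-\mu(t-a)/2<0$ and $\theta_3=-\gamma\mu(t-a)<0$. As $\mu\to0$, $\theta_2$ tends to $(\nu-\gamma)(2t+d)<0$. Thus $\theta<0$ for small $\mu$, and $\omega_{s,p}(\varepsilon)\lesssim\varepsilon^{r(s)}$. The critical line, parametrized by $s$, is a scale. Apply Lemma 4.2 to it with $M'=\max\{M,1\}$.

For (ii) and (iii) we apply Lemma 4.2 to a constant scale, so it suffices to bound $\omega$.

(ii) If $p=2$, then $\rho>r(s)$, and we use (4.7) with $i_1=0$. For $1\le p<2$, we have $\nu=0$. Take
$$x=\frac{a+\sigma}{a+s+2\gamma(s+t)}\in(0,1),\qquad y=2x(s+t).$$
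Then $\theta_1=\theta_2=\theta_3=\theta$. Using $d\gamma=s-\sigma$, we compute
$$s-\frac{\theta d}y=\sigma\Big(1+\frac dy\Big)=\frac{\sigma(a+s)(2s+2t+d)}{2(s+t)(a+\sigma)}=\Big(s+t+\frac d2\Big)\rho.$$
Hence $\theta<0$ exactly when $\rho>r(s)$, and in that case $\omega_{s,p}(\varepsilon)\lesssim\varepsilon^{r(s)}$. If $\theta\ge0$, then (4.7) and (4.13) with $i_1=j_0d/y$ give
$$\omega_{s,p}(\varepsilon)\lesssim L^62^{-j_0(s-\theta d/y)}\sim L^6\varepsilon^{\rho}.$$
In all cases,
$$\omega_{s,p}(\varepsilon)\lesssim L^6\varepsilon^{\min\{r(s),\rho\}},\qquad1\le p\le2.\tag{4.14}$$

(iii) In the sparse region, $\gamma>\sigma/(2t)$. Choose $\gamma'<\gamma$ slightly larger than $\sigma/(2t)$, and put $s'=\sigma+d\gamma'$ and $1/p'=1/2+\gamma'$. The strict inequality $\theta<0$ from (i) persists for $(s',p')$ by continuity. Since $p'>p$ and the value of $\sigma$ is unchanged,
$$\omega_{s,p}(\varepsilon)\le\omega_{s',p'}(\varepsilon)\lesssim\varepsilon^{r(s')},\qquad r(s')>r\Big(\sigma+\frac{d\sigma}{2t}\Big)=\frac{\sigma}{\sigma+t}.$$

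For the last claim, take $x=0$ and $i_1=j_0(s-\sigma)/(\sigma+a)$. For small $y$, we have $\theta=a+\nu y$ and $i_1\le j_0d/y$. Then (4.7) gives
$$\omega_{s,p}(\varepsilon)\lesssim L^6\,2^{\nu yi_1}\,2^{-j_0\sigma(s+a)/(\sigma+a)}.$$
Since $y$ can be arbitrarily small, the claim follows. □

*Remark.* For $t>d$, the supremum of the factors by which an elliptic operator can improve the classical exponent is $2t/(t+d)$. Indeed, take $b=t/2$. Theorem 3.5 bounds the factor by $(\sigma+t)/(\sigma+a)<t/a=2t/(t+d)$. Part (iii) approaches this value when $s\to\infty$ with $\sigma$ fixed, so that $p\to0$, and then $\sigma\to0$. By (4.1), this happens while every eigenvalue stays within a factor $1\pm\eta$ of the corresponding eigenvalue of $K_0$.

We do not claim that the power of $L$ in (ii) is optimal, or that the estimator has the low computational cost of the algorithms in [7].

## 5. The price of adaptation

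The estimators of [7] do not use the smoothness of $f$. We now determine how much of the gain survives a requirement of this kind. Call an estimator *Sobolev adaptive* if, for every $u>0$, its maximal risk on the unit ball of $H^u$ is at most $\varepsilon^{2r(u)-o(1)}$.

Assume $a<t$. The equation $\rho(u,\sigma)=r(u)$ has the solution $\sigma=\sigma_*(u)$ given by
$$\frac1{\sigma_*(u)}=\frac1u+\frac d{2a(u+t)}+\frac d{2u(u+t)}.$$
Thus $\sigma_*$ is an increasing bijection of $(0,\infty)$, with $\sigma_*(u)<u$. The corresponding value of $1/p-1/2$ is
$$\gamma_*(u)=\frac{u-\sigma_*(u)}d=\frac{u}{2a\,\frac{u+t}{u+a}+d},\tag{5.1}$$
which is also increasing. For $p\ge1$, the curve $1/p=1/2+\gamma_*(s)$ replaces the line (1.4) as the boundary of the dense rate for the operator (4.5). Put
$$\bar s:=\min\{s,\ \sigma_*^{-1}(\sigma)\}.$$

**Theorem 5.1.** *Let $t/2\le b<t-d/2$, and consider balls $B$ with $1\le p\le2$.*

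(i) *For every $K\in\mathcal K_b$, every Sobolev adaptive estimator, and every $r'>r(\bar s)$,*
$$\sup_{f\in B}E\|f_\varepsilon-f\|^2\gtrsim\varepsilon^{2r'}.$$

(ii) *For the operator (4.5), there is a Sobolev adaptive estimator, independent of $s,p,M$, such that*
$$\sup_{f\in B}E\|f_\varepsilon-f\|^2\lesssim L^{14}\varepsilon^{2r(\bar s)}$$
*for all these balls.*

(iii) *If $\rho(s,\sigma)\ge r(s)$, then $\bar s=s$. Otherwise,*
$$\frac\sigma{\sigma+t}<r(\bar s)<\rho(s,\sigma).$$

*Proof.* We begin with (iii). The inequality $\rho(s,\sigma)\ge r(s)$ is equivalent to $\sigma\ge\sigma_*(s)$, and hence to $\bar s=s$. If it fails, then $\sigma<\bar s<s$ and $r(\bar s)=\rho(\bar s,\sigma)$. The claim follows because $\rho$ is strictly increasing in its first variable.

(i) If $\bar s=s$, use Proposition 3.1. Otherwise, choose $u>\bar s$ with $\rho(u,\sigma)<r'$. Since $\sigma_*(u)>\sigma$, we also have $\rho(u,\sigma)<r(u)$. Take $f_0,f_1$ from Lemma 3.4. For small $c$, the function $cf_0$ lies in $B$, and $cf_1$ lies in the unit ball of $H^u$. By Le Cam's lemma, the sum of the risks at these two points is $\gtrsim\varepsilon^{2\rho(u,\sigma)}$. Sobolev adaptivity makes the risk at $cf_1$ of smaller order. The lower bound therefore holds at $cf_0$.

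(ii) Apply Lemma 4.2 with $M'=L$ to the scale
$$s(u)=u,\qquad\gamma(u)=\min\{\gamma_*(u),\tfrac12\},\qquad\sigma(u)=\max\{\sigma_*(u),\ u-\tfrac d2\}.$$
Here $p(u)\ge1$ and $\rho(u,\sigma(u))\ge r(u)$. By (4.14), $\omega_{u,p(u)}(\varepsilon)\lesssim L^6\varepsilon^{r(u)}$.

Since $p\ge1$, we have $s-d/2\le\sigma$. Hence $\sigma(\bar s)\le\sigma$, as well as $\bar s\le s$. These inequalities give a continuous embedding $B^s_{p,p}\subset B^{\bar s}_{p(\bar s),\infty}$: use $\ell^p\subset\ell^{p(\bar s)}$ if $p\le p(\bar s)$, and Hölder's inequality otherwise. Thus $B\subset B_{\bar s}$ for small $\varepsilon$, and Lemma 4.2 gives the stated bound. For $p=2$ we have $\bar s=s$, so the estimator is Sobolev adaptive. □

## 6. An explicit example

Take $K_0=(1-\partial_x^2)^{-1}$ on the circle, so that $d=1$ and $t=2$. The class of all elliptic operators corresponds to $b=1$ and $a=3/2$.

On a ball of $B^1_{1,1}$ we have $\sigma=1/2$. The equation $\sigma_*(u)=1/2$ becomes $12u^2+16u-15=0$, so $\bar s=(\sqrt{61}-4)/6$. The table lists the exponents $r$ for which the risk is $\varepsilon^{2r+o(1)}$.

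| Operator | Estimators allowed | Exponent |
|---|---|---|
| $K_0$ | all | $1/5$ |
| best elliptic operator | Sobolev adaptive | $(\sqrt{61}-7)/4\approx0.2026$ |
| best elliptic operator | all | $5/24\approx0.2083$ |

For $p=1$, the dense exponent holds for $K_0$ when $s\ge5/2$. For the operator (4.5), it holds as soon as $s\ge(1+\sqrt{61})/4\approx2.20$. By Theorem 3.3, no such gain is possible for an elliptic operator that is continuous from $H^{-1/2}$ to $H^{3/2}$. By Theorem 4.1, continuity from $H^{b-2}$ to $H^b$ with $1\le b<3/2$ still permits a polynomial gain in the sparse region.

## Appendix A. Extension to deterministic noise

Suppose that the data $g$ satisfy $\|g-Kf\|\le\varepsilon$. Let $\mathcal E_\varepsilon(K,B)$ be the smallest worst-case $L^2$ error of a reconstruction on $B$. For $K=D$, it has the classical order $\varepsilon^{\sigma/(\sigma+t)}$. The following exponent is strictly larger for every $p<2$.

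**Proposition A.1.** *Let $t/2\le b<t-d/2$ and $0<p\le2$. Every $K\in\mathcal K_b$ satisfies $\mathcal E_\varepsilon(K,B)\gtrsim\varepsilon^{\rho(s,\sigma)}$. The operator (4.5) satisfies $\mathcal E_\varepsilon(K,B)\lesssim L^C\varepsilon^{\rho(s,\sigma)}$, with $C$ depending on $p$.*

*Proof.* Apply Lemma 3.4 with $u=s$. For small $c$, the functions $cf_0$ and $cf_1$ lie in $B$ and are compatible with the same data. This proves the lower bound.

For the upper bound, output any element of $B$ compatible with the data. Its error $h$ satisfies $\|h\|_{B^s_{p,\infty}}\lesssim1$ and $\|DTh\|=\|G^*Kh\|\lesssim\varepsilon$. Choose
$$2^{-j(s+t)}\sim\varepsilon,\qquad J_1=j\,\frac{s+a}{\sigma+a},\qquad k=\lfloor N_j/L^4\rfloor.$$
For $1\le m\le J_1-j$, we have $m,\ell\lesssim L$. Thus $\delta^2\lesssim1/L$, and $(j,m,k)$ is admissible. Estimates (4.3), (4.4), (4.9), and (4.10) give
$$\|w\|_{[k]}\lesssim\varepsilon2^{jt}+(N_j/k)^{1/q-1/2}2^{-js}.$$
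By (4.11), $\|Q_{j+m}h\|\lesssim L^{C}2^{am-js}$. Also $\|P_{j+1}Th\|\lesssim\varepsilon2^{jt}\sim2^{-js}$, and the levels above $J_1$ contribute $\lesssim2^{-J_1\sigma}$. Since
$$2^{a(J_1-j)-js}=2^{-J_1\sigma}\sim\varepsilon^{\rho(s,\sigma)},$$
the result follows from (4.8). □

## Appendix B. Restricted isometries containing the identity

The following lemma combines standard arguments [4], [14]. We include a proof because one matrix must serve for all sparsity levels, with an explicit constant at each.

**Lemma B.1.** *For all $n,N\ge1$, there is an $n\times N$ matrix $\Phi$ with $\|\Phi\|\le3+\sqrt{N/n}$ and the following property. Let $1\le k\le n$, let $\ell=\log(e(n+N)/k)$, and suppose that $\delta=28\sqrt{k\ell/n}\le1/2$. Then $\Psi=[\,I\ \ \Phi\,]$ satisfies (4.3) and (4.4).*

*Proof.* We use the following bounds [8, Theorem II.13]. The largest singular value of an $n_1\times n_2$ standard Gaussian matrix exceeds $\sqrt{n_1}+\sqrt{n_2}+x$ with probability at most $e^{-x^2/2}$. If $n_1\ge n_2$, its smallest singular value is below $\sqrt{n_1}-\sqrt{n_2}-x$ with probability at most $e^{-x^2/2}$.

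Let $\Phi$ have independent $N(0,1/n)$ entries. The bound on $\|\Phi\|$ fails with probability at most $e^{-2}$.

Fix $k$ as in the statement, so that $2k\le n$. Let $U$ be a union of two sets of $k$ columns of $\Psi$. Split it into columns $U_1$ of $I$ and columns $U_2$ of $\Phi$. Then
$$\Psi_U^*\Psi_U-I=\begin{pmatrix}0&\Phi_{U_1,U_2}\\ \Phi_{U_1,U_2}^*&\Phi_{U_2}^*\Phi_{U_2}-I\end{pmatrix}.$$
Take $x=4\sqrt{k\ell}$. Outside an event of probability at most $3e^{-8k\ell}$, we have $\|\Phi_{U_1,U_2}\|\le\delta/4$, and all singular values of $\Phi_{U_2}$ lie within $\delta/4$ of $1$. The displayed matrix then has norm at most $\delta$.

There are at most $e^{2k\ell}$ choices of $U$, and $e^{-2}+3\sum_{k\ge1}e^{-6k}<1$. Hence some $\Phi$ satisfies the norm bound and, for all the relevant $k$,
$$|\langle\Psi v,\Psi v'\rangle-\langle v,v'\rangle|\le\delta\|v\|\|v'\|\tag{B.1}$$
whenever $v$ and $v'$ have at most $k$ nonzero entries. Taking $v=v'$ gives (4.3) by duality.

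To prove (4.4), write $w=w_0+w_1+\cdots$, where $w_0$ contains the $k$ largest entries in absolute value, $w_1$ the next $k$, and so on. We may assume $w\ne0$. By (B.1),
$$\|\Psi^*\Psi w\|_{[k]}\ge\frac{\langle\Psi w,\Psi w_0\rangle}{\|w_0\|}\ge(1-\delta)\|w_0\|-\delta\sum_{i\ge1}\|w_i\|.$$
The ordering gives $\|w_{i+1}\|\le k^{1/2-1/q}\|w_i\|_{\ell^q}$, and $\sum_i\|w_i\|_{\ell^q}\le\|w\|_{\ell^q}$ because $q\le1$. Since $\|w_0\|=\|w\|_{[k]}$ and $\delta\le1/2$, this proves (4.4). □
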